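\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\per}{per}

\title{The exact number of cases in direct solutions\\ of tropical optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many tropical optimization problems are solved by one explicit formula, while the known solutions of others distinguish cases or iterate. We ask how many formulas are needed if, for all data, at least one of them must give an optimal vector. Over the max-plus semifield with finite data, we find this number exactly for every problem in Krivulin's survey of algebraic solutions. With $m$ two-sided constraints and $n$ unknowns, it is $\binom{m+n}{n}-1$ for linear programming and $\binom{m+n}{n}$ for linear-fractional programming. It is $m(n-1)+1$ for K.~Zimmermann's problem with $m$ covering constraints, and $\min(m,n)$ for maximizing the span seminorm with an $m\times n$ matrix. The lower bounds hold for arbitrary continuous maps in place of formulas. For three problems we also find the best accuracy achievable with any smaller number of formulas. In particular, for maximizing the span of $n\geq3$ unknowns under difference constraints, two formulas guarantee half of the maximum, $n-1$ formulas guarantee no more, and $n$ formulas are exact.
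\end{abstract}

\section{Introduction}

Optimization over semirings with idempotent addition goes back to Cuninghame-Green \cite{CG} and Hoffman \cite{Hoffman}, and has since been developed mainly for use in scheduling and location; see \cite{Butkovic}. Krivulin \cite{Survey} collects the principal problems of the area. For many of them, including a new problem with boundary constraints, he presents a direct solution, which expresses an optimal vector through the data by the operations of the semifield.

Several problems in that survey are not solved in this way. The solution of a linear problem of K.~Zimmermann is exact, but is not written in tropical terms. The maximizers of the span seminorm depend on indices selected by comparisons. The problems with two-sided constraints are handled by iterative algorithms. One may ask how far direct solutions can be extended to these problems.

We measure this by the number of cases: the length of the shortest list of formulas that always contains an optimal vector. Our first aim is to find this number for all problems in \cite{Survey}, over the max-plus semifield and with finite data. The answers are given below, where $n$ is the number of unknowns and $m$ the number of rows in the relevant matrix. The last two lines concern a special case studied in \cite{Max} and the maximization counterpart of the new problem in \cite{Survey}, both with $n\geq2$.

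\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Problem & Number of cases & Theorem\\
\hline
Linear, two-sided constraints \eqref{P-L} & $\binom{m+n}{n}-1$ & \ref{T-two}\\
Linear-fractional, two-sided constraints \eqref{P-F} & $\binom{m+n}{n}$ & \ref{T-two}\\
Linear, one-sided and boundary constraints \eqref{P-Z} & $m(n-1)+1$ & \ref{T-Z}\\
All other minimization problems in \cite{Survey} & $1$ & (Section~\ref{S-one})\\
Maximization of span seminorms \eqref{P-S} & $\min(m,n)$ & \ref{T-S}\\
Maximization of the span of $\bm{x}$ under $\bm{C}\bm{x}\leq\bm{x}$ \eqref{P-C} & $n$ & \ref{T-C}\\
Maximization under boundary constraints \eqref{P-B} & least $R$ with $\binom{R}{\lfloor R/2\rfloor}\geq n$ & \ref{T-B}\\
\hline
\end{tabular}
\end{center}

The upper bounds are given by explicit formulas. The lower bounds use only continuity, so neither longer formulas nor additional continuous operations can overcome them. They bound the number of cases, and do not exclude fast algorithms.

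Our second aim is to find what shorter lists can achieve. We determine the best accuracy for every length of list in problems \eqref{P-Z}, \eqref{P-C} and \eqref{P-B}. In problems \eqref{P-L}, \eqref{P-F} and \eqref{P-S}, the loss of a single case makes the additive error unbounded.

Section~\ref{S-def} fixes the notation and defines the number of cases, and Section~\ref{S-aux} states the tools for the lower bounds. Section~\ref{S-over} reviews the problems and the earlier work. The new results are proved in Section~\ref{S-two} for two-sided constraints, in Section~\ref{S-Z} for one-sided constraints, and in Section~\ref{S-max} for maximization.

\section{Preliminary Definitions and Notation}
\label{S-def}

\subsection{Idempotent Semifield and Matrix Algebra}

We work in the semifield $\mathbb{R}_{\max,+}$, that is, the set $\mathbb{R}\cup\{-\infty\}$ with $\oplus=\max$ and $\otimes=+$. A rational power in this semifield is an ordinary rational multiple. Unless stated otherwise, all data and all unknowns are finite.

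Matrices are added and multiplied with $\oplus$ and $\otimes$, and compared entry-wise. The conjugate transpose $\bm{A}^{-}$ of a matrix or vector $\bm{A}=(a_{ij})$ has the entry $-a_{ji}$ in position $(i,j)$. We put $\|\bm{x}\|=\max_i x_i$, so that $\|\bm{x}\|\|\bm{x}^{-}\|=\max_i x_i-\min_i x_i$ is the span of $\bm{x}$. For a square matrix of order $n$, the asterate and the permanent are
$$
\bm{C}^{\ast}=\bm{I}\oplus\bm{C}\oplus\cdots\oplus\bm{C}^{n-1},
\qquad
\per\bm{C}=\max_{\pi}\,(c_{1\pi(1)}+\cdots+c_{n\pi(n)}),
$$
where $\pi$ runs over all permutations.

Suppose that the inequality $\bm{C}\bm{x}\leq\bm{x}$ has a solution. It is well known \cite{Butkovic,Survey} that the diagonal entries of $\bm{C}^{\ast}$ are then equal to $0$, and $\bm{C}^{\ast}\bm{C}^{\ast}=\bm{C}^{\ast}$. The solutions are exactly the vectors $\bm{C}^{\ast}\bm{u}$, and each solution satisfies $\bm{C}^{\ast}\bm{x}=\bm{x}$.

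Below, the statements of problems and all products that involve boldface symbols are tropical. All other arithmetic is ordinary. We write $t^{+}=\max(t,0)$.

\subsection{Formulas, Rules and Cases}

Fix a problem and the sizes of its matrices and vectors. An \emph{instance} is a point $D\in\mathbb{R}^{N}$ that lists all the data. It is \emph{solvable} if the optimum is attained at a vector in $\mathbb{R}^{n}$.

A \emph{formula} is a finite expression, or a vector of such expressions, built from the data and real constants by $\oplus$, $\otimes$ and rational powers, including inversion. Minima and order statistics are formulas. So are matrix products, conjugates, traces, spectral radii, asterates and permanents, whenever their values are finite. A \emph{rule} is any continuous map $\mathbb{R}^{N}\to\mathbb{R}^{n}$. Every formula with $n$ components is a rule.

A list of rules \emph{solves} the problem if, for every solvable instance, at least one rule returns an optimal vector. The other rules may return infeasible vectors. The right output can be recognized by checking the constraints and comparing the objective values. We say that a problem \emph{needs exactly $R$ cases} if some list of $R$ formulas solves it, and no list of fewer than $R$ rules does.

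A finite computation tree that uses the semifield operations and branches on arbitrary tests computes one formula at each leaf. Such a tree therefore has at least $R$ leaves.

Finally, let $E\geq0$ be a function of the instance. A list \emph{guarantees the error} $E$ if, for every solvable instance, some rule returns a feasible vector whose objective value is within $E$ of the optimum.

\section{Auxiliary Results}
\label{S-aux}

The lower bounds for minimization rest on an elementary observation. It is applied to the objective values at the outputs of the rules, which are continuous functions of the instance.

\begin{lemma}
\label{L-lim}
Let $\varphi_1,\ldots,\varphi_R$ be continuous real functions on $\mathbb{R}^{N}$, let $I$ be a closed interval, and let $D_k\to D$. If, for each $k$, at least $s$ of the functions take a value in $I$ at $D_k$, then the same holds at $D$.
\end{lemma}
\begin{proof}
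Pass to a subsequence on which the same $s$ functions are used, and take the limit.
\end{proof}

For maximization we use three classical results. The first is a form of the theorem of Knaster, Kuratowski and Mazurkiewicz.

\begin{lemma}[\cite{KKM}]
\label{L-KKM}
Let relatively open sets $U_1,\ldots,U_k$ cover the simplex $\{w\in\mathbb{R}^{k}:w_i\geq0,\ \sum_i w_i=1\}$, and let $w_i>0$ on $U_i$ for each $i$. Then, the sets have a common point.
\end{lemma}

To deduce this from the usual form, shrink the cover to a closed one, and note that each face is covered by the sets that correspond to its vertices. The second result is the Borsuk--Ulam theorem.

\begin{lemma}[see \cite{Matousek}]
\label{L-BU}
Let $K$ be an $n$-dimensional compact convex set with $K=-K$, and let $R<n$. Then, every continuous odd map from the relative boundary of $K$ to $\mathbb{R}^{R}$ has a zero.
\end{lemma}

Denote by $M(R,k)$ the largest coefficient of the ordinary polynomial $(1+t+\cdots+t^{k})^{R}$. This is the largest number of vectors in $\{0,\ldots,k\}^{R}$ with a common sum of components. In particular, $M(R,1)=\binom{R}{\lfloor R/2\rfloor}$.

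\begin{lemma}[\cite{deBruijn}]
\label{L-anti}
A set of pairwise incomparable vectors in $\{0,\ldots,k\}^{R}$ has at most $M(R,k)$ elements.
\end{lemma}

\section{Overview of Problems and Known Results}
\label{S-over}

\subsection{Problems Solved by One Formula}
\label{S-one}

Each minimization problem in Sections~5 and~6 of \cite{Survey} comes with a formula for an optimal vector. When the solution contains a free vector, it suffices to fix that vector at its lower bound, or at a constant if there is no bound. This covers the problems with the spectral radius and the minimization of span seminorms. The three Chebyshev approximation problems without boundary constraints in Section~4 of \cite{Survey} are solved by $\bm{x}=\theta(\bm{p}^{-}\bm{A})^{-}$, where $\theta$ is $0$, $\Delta/2$ or $\Delta$, and $\Delta=(\bm{A}(\bm{p}^{-}\bm{A})^{-})^{-}\bm{p}$.

Two more problems belong to this group. The minimum of $\bm{p}^{T}\bm{x}$ subject to $\bm{A}\bm{x}\geq\bm{d}$ is attained at $x_j=t-p_j$ with the least $t$ that makes this vector feasible, namely $t=\max_i\min_j(d_i-a_{ij}+p_j)$.

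To minimize $(\bm{A}\bm{x})^{-}\bm{p}\oplus\bm{p}^{-}\bm{A}\bm{x}$ subject to $\bm{g}\leq\bm{x}\leq\bm{h}$, put $c_j=\max_i(a_{ij}-p_i)$. The greatest vector with $\bm{p}^{-}\bm{A}\bm{x}\leq t$ and $\bm{x}\leq\bm{h}$ is given by $x_j=\min(t-c_j,h_j)$. The remaining conditions $\bm{x}\geq\bm{g}$ and $(\bm{A}\bm{x})^{-}\bm{p}\leq t$ are preserved when $\bm{x}$ increases. Hence this vector is optimal for the least $t$ at which it meets them, which is
$$
t=\max\Bigl\{\max_j(c_j+g_j),\ \max_i\min_j\max\bigl((p_i-a_{ij}+c_j)/2,\ p_i-a_{ij}-h_j\bigr)\Bigr\}.
$$

\subsection{Linear and Linear-Fractional Problems}

Three minimization problems of the survey remain. Given $m\times n$ matrices $\bm{A}$ and $\bm{C}$, Butkovi\v{c} and Aminu \cite{BA} give a pseudo-polynomial algorithm to
\begin{equation}
\text{minimize}\quad\bm{p}^{T}\bm{x},
\qquad
\text{subject to}\quad\bm{A}\bm{x}\oplus\bm{b}=\bm{C}\bm{x}\oplus\bm{d}.
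\label{P-L}
\end{equation}
Gaubert, Katz and Sergeev \cite{GKS} use parametric mean payoff games to
\begin{equation}
\text{minimize}\quad(\bm{p}^{T}\bm{x}\oplus r)(\bm{q}^{T}\bm{x}\oplus s)^{-1},
\qquad
\text{subject to}\quad\bm{A}\bm{x}\oplus\bm{b}\leq\bm{C}\bm{x}\oplus\bm{d}.
\label{P-F}
\end{equation}
Their method is extended to further objective functions in \cite{PSW}. Finally, K.~Zimmermann \cite{Z84,Z03} treats, by means of max-separable functions, the problem
\begin{equation}
\text{minimize}\quad\bm{p}^{T}\bm{x},
\qquad
\text{subject to}\quad\bm{A}\bm{x}\leq\bm{d},\quad\bm{C}\bm{x}\geq\bm{b},\quad\bm{g}\leq\bm{x}\leq\bm{h}.
\label{P-Z}
\end{equation}
Here $m$ is the number of covering constraints, that is, of rows in $\bm{C}$. The number of rows in $\bm{A}$ plays no role.

\subsection{Maximization Problems}

For an $m\times n$ matrix $\bm{A}$, the survey contains the problems
\begin{equation}
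\text{maximize}\quad\|\bm{A}\bm{x}\|\|(\bm{A}\bm{x})^{-}\|,
\qquad\qquad
\text{maximize}\quad\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}.
\label{P-S}
\end{equation}
The second problem also appears in two variants: with all components of $\bm{p}$ and $\bm{q}$ equal to $0$, and with the constraint $\bm{C}\bm{x}\leq\bm{x}$. The first problem is due to Butkovi\v{c} and Tam \cite{BT}. Krivulin \cite{Max} describes the solutions of the second through a maximizing pair of a row and a column of $\bm{A}$, and later through sparsified matrices \cite{Sparse}. Both descriptions depend on comparisons of the data.

A scheduling problem examined in \cite{Max} is the special case
\begin{equation}
\text{maximize}\quad\|\bm{x}\|\|\bm{x}^{-}\|,
\qquad
\text{subject to}\quad\bm{C}\bm{x}\leq\bm{x}.
\label{P-C}
\end{equation}
We also consider the new problem of \cite{Survey} with the direction of optimization reversed:
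\begin{equation}
\text{maximize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r,
\qquad
\text{subject to}\quad\bm{g}\leq\bm{x}\leq\bm{h}.
\label{P-B}
\end{equation}

\subsection{Related Techniques}

The idea of bounding the number of branches of an algorithm by continuity is due to Smale \cite{Smale}. Covering theorems like Lemma~\ref{L-KKM} have been used to bound the length of lists in learning theory \cite{Dixon}. The existence of a single continuous piecewise linear selection is studied in \cite{AT}. We know of no earlier lower bounds on the number of cases for problems \eqref{P-L}--\eqref{P-B}.

The upper bound in Theorem~\ref{T-two} combines known ingredients. Vertices of tropical hyperplane arrangements correspond to connected bipartite graphs \cite{DS}, their spanning trees can be indexed by degree sequences \cite{BR,Postnikov}, and their coordinates follow from the tropical Cramer rule \cite{RST}. The closest result is the description of the basic points of a tropical linear program by Cramer's rule in \cite{ABGJ}. That description assumes general position and allows infinite components, whereas we cover degenerate data and return finite vectors. Our hard instances perturb the matrix of a tropical cyclic polytope, whose connection with lattice paths is known from \cite{BY,AGK}.

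The upper bound in Theorem~\ref{T-S} is implicit in \cite{BT,Max}. The two formulas in Theorem~\ref{T-C} give the folklore approximation of the diameter of a graph. The exact solution in Theorem~\ref{T-B} uses Spencer's completely separating systems \cite{Spencer}.

\section{Problems with Two-Sided Constraints}
\label{S-two}

For problems \eqref{P-L} and \eqref{P-F}, form the matrix
$$
\bm{W}=\begin{pmatrix}\bm{b}\oplus\bm{d}&\bm{A}\oplus\bm{C}\\ r&\bm{p}^{T}\end{pmatrix}
$$
with rows $1,\ldots,m+1$ and columns $0,\ldots,n$, where $r=-\infty$ in the case of \eqref{P-L}.

Let $\Sigma$ be the set of sequences $\sigma=(i_1,\ldots,i_n)$ with $1\leq i_1\leq\cdots\leq i_n\leq m+1$. In the case of \eqref{P-L}, we omit the sequence $(m+1,\ldots,m+1)$. Denote by $\bm{W}_{\sigma,j}$ the square matrix formed by the rows $i_1,\ldots,i_n$ of $\bm{W}$, taken with repetitions, after deletion of column $j$. Define the vector $\bm{x}^{\sigma}$ by
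\begin{equation}
x_j^{\sigma}=\per\bm{W}_{\sigma,j}-\per\bm{W}_{\sigma,0},
\qquad j=1,\ldots,n.
\label{E-cramer}
\end{equation}
All these permanents are finite, since in the case of \eqref{P-L} column $0$ can be assigned to row $i_1\leq m$.

\begin{theorem}
\label{T-two}
Let $m,n\geq1$. Then, problem \eqref{P-L} needs exactly $\binom{m+n}{n}-1$ cases, and problem \eqref{P-F} needs exactly $\binom{m+n}{n}$ cases. More precisely, for either problem, with equality or inequality constraints, the following holds:
\begin{enumerate}
\item For every solvable instance, one of the vectors $\bm{x}^{\sigma}$, $\sigma\in\Sigma$, is optimal.
\item Let $E\geq0$ be a constant, and let $\varphi_1,\ldots,\varphi_R$ be continuous real functions on $\mathbb{R}^{N}$. If, for every solvable instance, one of them is within $E$ of the minimum value, then $R\geq|\Sigma|$.
\end{enumerate}
\end{theorem}

\begin{proof}
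We use homogeneous coordinates $\bm{z}=(z_0,\ldots,z_n)^{T}$ with $x_j=z_j-z_0$, and put $\bm{y}=\bm{W}\bm{z}$. The objective function is $y_{m+1}-\psi(\bm{z})$, where
$$
\psi(\bm{z})=z_0\ \text{ for \eqref{P-L}},
\qquad
\psi(\bm{z})=\max(s+z_0,q_1+z_1,\ldots,q_n+z_n)\ \text{ for \eqref{P-F}}.
$$

Let $J_i(\bm{z})$ be the nonempty set of columns $j$ with $w_{ij}+z_j=y_i$. Write $\widehat{\bm{A}}=(\bm{b}\ \ \bm{A})$ and $\widehat{\bm{C}}=(\bm{d}\ \ \bm{C})$. For $i\leq m$, the number $y_i$ is the larger of the two sides of constraint $i$. Hence the inequality $(\widehat{\bm{A}}\bm{z})_i\leq(\widehat{\bm{C}}\bm{z})_i$ holds if and only if $\widehat c_{ij}=w_{ij}$ for some $j\in J_i(\bm{z})$. The opposite inequality holds if and only if $\widehat a_{ij}=w_{ij}$ for some $j\in J_i(\bm{z})$. In particular, any change of $\bm{z}$ that removes no element from these sets preserves feasibility.

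\emph{Part 1.} Consider the bipartite graph on the rows and columns of $\bm{W}$ in which row $i$ is joined to the columns in $J_i(\bm{z})$. Take an optimal $\bm{z}$ whose graph has the most edges. We claim that this graph is connected.

Suppose not, and let $I$ and $J$ be the sets of rows and columns in the component of row $m+1$. As every row has an edge, some column lies outside $J$. Put
$$
\theta_0=\min\{y_i-w_{ij}-z_j: i\in I,\ j\notin J\}\in(0,+\infty],
$$
and add a finite $\theta\in(0,\theta_0]$ to all $z_j$ with $j\notin J$. Then $y_i$ is unchanged for $i\in I$, and increases by $\theta$ for $i\notin I$. All edges survive, so the new vector is feasible. It is optimal, because $y_{m+1}$ is unchanged and $\psi$ does not decrease.

In problem \eqref{P-L} this forces $0\in J$, since otherwise the objective value would drop by $\theta$. Thus, in both problems, row $m+1$ is finite outside $J$, and so $\theta_0$ is finite. The choice $\theta=\theta_0$ creates a new edge, which is a contradiction.

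Now take a spanning tree of the graph. It has $m+n+1$ edges, so the numbers $\deg(i)-1$, taken over the $m+1$ rows, sum to $n$. Let $\sigma$ contain each row $i$ exactly $\deg(i)-1$ times. In problem \eqref{P-L}, row $m+1$ is not joined to column $0$ and occurs at most $n-1$ times. Therefore, $\sigma\in\Sigma$.

Root the tree at a column $j$. Each row $i$ has $\deg(i)-1$ children, and each column other than $j$ has one parent. This gives a bijection between the rows and columns of $\bm{W}_{\sigma,j}$ along edges of the tree. Since $w_{ik}\leq y_i-z_k$ for all $i$ and $k$, with equality on the edges, we obtain
$$
\per\bm{W}_{\sigma,j}=\sum_{l=1}^{n}y_{i_l}-\sum_{k\neq j}z_k.
$$
It follows that $x_j^{\sigma}=z_j-z_0$ for all $j$, and so $\bm{x}^{\sigma}$ is optimal.

\emph{Part 2.} Put $\delta_l=(2E+1)(m+1)^{l-1}$, and define
$$
w_{ij}=i(\delta_1+\cdots+\delta_j),
\qquad i=1,\ldots,m+1,\quad j=0,\ldots,n,
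$$
except that $w_{m+1,0}=-\infty$ for \eqref{P-L}. The last row determines $r$ and $\bm{p}$. For \eqref{P-F}, set $s=q_1=\cdots=q_n=0$. Let $D$ be the instance with $\widehat a_{ij}=\widehat c_{ij}=w_{ij}$ for $i\leq m$.

Fix $\sigma\in\Sigma$, and let $k_i$ be the number of its terms that do not exceed $i$. Then we have $0=k_0\leq k_1\leq\cdots\leq k_{m+1}=n$, and $k_m\geq1$ in the case of \eqref{P-L}. For $\eta>0$, let $D_{\sigma,\eta}$ be obtained from $D$ by subtracting $\eta$ from every $\widehat c_{ij}$ with $j\neq k_i$. This does not change $\bm{W}$. With either type of constraint, a vector $\bm{z}$ is feasible for $D_{\sigma,\eta}$ if and only if
\begin{equation}
k_i\in J_i(\bm{z}),\qquad i=1,\ldots,m.
\label{E-feas}
\end{equation}

Consider the vector with components $z_j=-(i_1\delta_1+\cdots+i_j\delta_j)$. For all finite entries of $\bm{W}$,
$$
w_{ij}+z_j=\sum_{l=1}^{j}(i-i_l)\delta_l.
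$$
The terms are positive for $l\leq k_{i-1}$, zero for $k_{i-1}<l\leq k_i$, and negative for $l>k_i$. Consequently, $J_i(\bm{z})=\{k_{i-1},\ldots,k_i\}$ for $i=1,\ldots,m+1$, and $\bm{z}$ is feasible. Since $\psi(\bm{z})=0$, its objective value is
$$
\mu_{\sigma}=(2E+1)\sum_{l=1}^{n}(m+1-i_l)(m+1)^{l-1}.
$$

To see that $\bm{z}$ is optimal, take any feasible $\bm{z}'$ and put $u_j=z'_j-z_j$. Condition \eqref{E-feas} for $\bm{z}'$ gives $u_j\leq u_{k_i}$ whenever $k_{i-1}\leq j\leq k_i$ and $i\leq m$. Chaining these inequalities yields $u_j\leq u_{k_m}$ for all $j\leq k_m$. Thus the maximum $u^{\ast}$ of the $u_j$ is attained in $J_{m+1}(\bm{z})$. It follows that
$$
(\bm{W}\bm{z}')_{m+1}\geq y_{m+1}+u^{\ast},
\qquad
\psi(\bm{z}')\leq\psi(\bm{z})+u^{\ast}.
$$
Hence the minimum for $D_{\sigma,\eta}$ equals $\mu_{\sigma}$ for every $\eta>0$.

As $\eta\to0$, the instances $D_{\sigma,\eta}$ tend to $D$. By Lemma~\ref{L-lim}, each interval $[\mu_{\sigma}-E,\mu_{\sigma}+E]$ contains one of the numbers $\varphi_l(D)$. The integers $\mu_{\sigma}/(2E+1)$ have distinct expansions in base $m+1$, so these intervals are disjoint. Therefore, $R\geq|\Sigma|$.

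Finally, the objective values of a list of rules that solves the problem satisfy the hypothesis of Part~2 with $E=0$. There are $\binom{m+n}{n}$ nondecreasing sequences of length $n$ in $m+1$ symbols, which gives the stated numbers.
\end{proof}

The lower bound does not depend on having the same unknown on both sides of a constraint. Indeed, each inequality can be split into two by inserting a new unknown between its sides. The minimum value is unchanged. Hence at least $|\Sigma|$ cases are needed for a problem with $2m$ inequalities, $m+n$ unknowns and a fixed pattern of infinite entries, in which no unknown occurs on both sides of an inequality.

\section{A Problem with One-Sided and Boundary Constraints}
\label{S-Z}

We turn to problem \eqref{P-Z}. Errors are measured against the range $\omega=\bm{p}^{T}\bm{h}-\bm{p}^{T}\bm{g}$ of the objective function between the boundaries. Here an exact solution can take many more cases than an arbitrarily accurate one.

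\begin{theorem}
\label{T-Z}
Let $m,n\geq1$. Then, problem \eqref{P-Z} needs exactly $m(n-1)+1$ cases. If $n\geq2$, the following also holds:
\begin{enumerate}
\item For $1\leq R\leq m+n-2$, there are $R$ formulas that guarantee the error $\omega/R$, and no $R$ rules guarantee the error $\varepsilon\omega$ with a constant $\varepsilon<1/R$.
\item For every $\varepsilon>0$, there are $m+n-1$ formulas that guarantee the error $\varepsilon\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first recall the threshold description of the minimum. For a solvable instance, put
\begin{gather*}
u_j=p_j+\min\bigl(h_j,\min_k(d_k-a_{kj})\bigr),
\qquad
e_{ij}=p_j+b_i-c_{ij},
\qquad
\gamma=\bm{p}^{T}\bm{g},
\\
U=\max_j u_j,
\qquad
v_i=\min\{e_{ij}:e_{ij}\leq u_j\},
\qquad
\mu=\max(\gamma,v_1,\ldots,v_m).
\end{gather*}

Let $\bm{x}$ be feasible with objective value $t$. Then $\gamma\leq t\leq U$, and each row $i$ has a column $j$ with $e_{ij}\leq p_j+x_j\leq\min(t,u_j)$. Hence the $v_i$ are defined, and $\mu\leq t$. Conversely, for $t\geq\mu$, the vector $\bm{x}(t)$ with components $\min(t,u_j)-p_j$ is feasible and has objective value at most $t$. Thus the minimum is $\mu$, and $\gamma\leq\mu\leq U\leq\gamma+\omega$.

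\emph{Upper bounds.} It suffices to list formulas for $t$. Fix a row $i$ with the largest $v_i$, so that $\mu=\max(\gamma,v_i)$.

Let $e_{k(1)}\leq\cdots\leq e_{k(n)}$ be the entries $e_{kj}$ of row $k$ in increasing order. If $v_i=e_{i(1)}$, then $v_i=\max_k e_{k(1)}$, because $v_i\geq v_k\geq e_{k(1)}$ for all $k$. Therefore, $\mu$ is one of the $m(n-1)+1$ numbers
$$
\max\bigl(\gamma,\max_k e_{k(1)}\bigr),
\qquad
\max(\gamma,e_{k(l)}),\quad k=1,\ldots,m,\quad l=2,\ldots,n.
$$

The values $t=\gamma+l\omega/R$, $l=1,\ldots,R$, guarantee the error $\omega/R$.

To prove Part~2, we may assume that $\varepsilon$ is rational. Take the numbers $\max(\gamma,u)$, where $u$ runs over the $n-1$ smallest of the $u_j$, together with
$$
t_k=\min\Bigl\{U,\ \min_j\bigl(\max(\gamma,e_{kj})+\varepsilon^{-1}(e_{kj}-u_j+\varepsilon\omega)^{+}\bigr)\Bigr\},
\qquad k=1,\ldots,m.
$$
In $t_i$, a term with $e_{ij}\leq u_j$ is at least $\max(\gamma,v_i)$, and any other term is at least $\gamma+\omega$. So $\mu\leq t_i\leq U$.

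Choose $j$ with $v_i=e_{ij}\leq u_j$. If $e_{ij}\leq u_j-\varepsilon\omega$, then $t_i=\mu$. Otherwise, $\max(\gamma,u_j)$ lies in $[\mu,\mu+\varepsilon\omega]$. This number is on the list if $u_j<U$. If $u_j=U$, then $t_i$ lies in the same interval.

\emph{Lower bounds.} There is nothing to prove for $n=1$, so let $n\geq2$. Set all entries of $\bm{p}$, $\bm{g}$, $\bm{b}$ and $\bm{A}$ to $0$, and fix $\bm{d}$ so large that $u_j=h_j$. An instance is then given by $\bm{h}$ and the numbers $e_{ij}=-c_{ij}$. Suppose that $R$ rules guarantee the error $\varepsilon\omega$, where $\varepsilon\geq0$, and let $\varphi_1,\ldots,\varphi_R$ be their objective values.

Consider an instance $D$ in which $0\leq h_1=e_{i1}\leq\cdots\leq e_{in}$ and $e_{ij}\leq h_j$ for all $i$ and $j$. Let $(i,j)$ be a position such that $e_{ik}=h_k$ for all $k<j$. Adding $\eta>0$ to $e_{i1},\ldots,e_{i,j-1}$ gives a solvable instance with the minimum $e_{ij}$. Letting $\eta\to0$, we conclude from Lemma~\ref{L-lim} that
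\begin{equation}
\varphi_l(D)\in[e_{ij},\,e_{ij}+\varepsilon\omega]\quad\text{for some } l.
\label{E-hit}
\end{equation}

First, let $\varepsilon=0$, and let $D_0$ be the instance with $e_{ij}=h_j=j$. Fix $j\geq2$ and $0<\delta\leq1/(2m)$, and replace column $j$ by $e_{ij}=j-i\delta$, $i=1,\ldots,m$. By \eqref{E-hit}, each of these $m$ distinct numbers is the value of some $\varphi_l$ at the new instance. So at least $m$ of the functions take values in $[j-1/2,j]$ there. Letting $\delta\to0$ and applying Lemma~\ref{L-lim} again, we see that the same is true at $D_0$. This holds for each $j=2,\ldots,n$, and one more function must take the minimum value $1$ at $D_0$. Hence $R\geq m(n-1)+1$.

Next, let $R\leq m+n-2$. Choose a nondecreasing sequence $h_1,\ldots,h_{n-1},e_{1n},\ldots,e_{mn}$ whose set of values is $\{0,1,\ldots,R\}$. Put $h_n=R$, and $e_{ij}=h_j$ for $j<n$. Then $\omega=R$, and by \eqref{E-hit} each interval $[k,k+\varepsilon R]$, $k=0,\ldots,R$, contains one of the $R$ numbers $\varphi_l(D)$. These $R+1$ intervals cannot be disjoint, and so $\varepsilon\geq1/R$.
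\end{proof}

\section{Maximization Problems}
\label{S-max}

The lower bounds above exploit jumps of the optimal value. In the maximization problems, the optimal value is given by a single formula. The obstruction now lies in the choice of an optimal vector.

\subsection{Problems with Span Seminorm}

\begin{theorem}
\label{T-S}
Let $k=\min(m,n)$. Then, both problems \eqref{P-S}, and both variants of the second one, need exactly $k$ cases. Moreover, for any $R$ rules with $1\leq R<k$ and any $T>0$, each of these problems has an instance with the maximum $T$ and the minimum $0$, at which every rule returns a vector with objective value $0$.
\end{theorem}

\begin{proof}
For the upper bound it suffices to treat the second problem. Its objective function satisfies
$$
\max_{i,j}\bigl((\bm{q}^{-}\bm{B})_j+x_j-(\bm{A}\bm{x})_i+p_i\bigr)
\leq
\max_{i,j}\bigl((\bm{q}^{-}\bm{B})_j-a_{ij}+p_i\bigr).
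$$
If $(i,j)$ attains the maximum on the right, then every $\bm{x}$ with $(\bm{A}\bm{x})_i=a_{ij}+x_j$ is optimal. One such vector is $x_l=-a_{il}$, which is column $i$ of $\bm{A}^{-}$. Another is $x_l=\min_s(a_{sj}-a_{sl})$, which is column $j$ of $(\bm{A}^{-}\bm{A})^{-}$. So the $m$ columns of the first matrix solve the problem, as do the $n$ columns of the second. The constraint $\bm{C}\bm{x}\leq\bm{x}$ is removed by the substitution $\bm{x}=\bm{C}^{\ast}\bm{u}$.

For the lower bound, let $k\geq2$, and let $w$ range over the simplex of Lemma~\ref{L-KKM}. Put $\ell_i=Tw_i/\max_j w_j$ and $a_{ii}=-\ell_i$ for $i\leq k$. Set all other entries of $\bm{A}$, and all entries of $\bm{B}$, $\bm{p}$ and $\bm{q}$, to $0$. In the constrained variant, set all entries of $\bm{C}$ to $-T$.

Every column of $\bm{A}$ contains the number $0$, and so $\|\bm{A}\bm{x}\|=\|\bm{x}\|$. Hence all the objective functions coincide with
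$$
f(\bm{x})=\max_j x_j-\min_i(\bm{A}\bm{x})_i
=\max_{i\leq k}\min\Bigl(\ell_i,\ \bigl(x_i-\max_{j\neq i}x_j\bigr)^{+}\Bigr).
$$
The minimum $0$ is attained at constant vectors. The maximum $T$ is attained when $x_i=T$ for one index $i$ with $\ell_i=T$, and all other components are $0$.

Let $U_i$ be the set of those $w$ with $w_i>0$ at which some rule returns a vector whose unique largest component is $x_i$. These sets are open. A common point would require $k$ different rules, so by Lemma~\ref{L-KKM} some $w$ lies in none of them. At this $w$, all rules give $f=0$.
\end{proof}

\subsection{A Problem with Linear Inequality Constraints}

Let $\Delta\geq0$ denote the maximum in \eqref{P-C}. A list \emph{guarantees the ratio} $\rho$ if it guarantees the error $(1-\rho)\Delta$.

\begin{theorem}
\label{T-C}
Let $n\geq2$. Then, the largest ratio that $R$ rules can guarantee in \eqref{P-C} is
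$$
0\ \text{ if } R=1,
\qquad
1/2\ \text{ if } 2\leq R\leq n-1,
\qquad
1\ \text{ if } R\geq n,
$$
and it is attained by formulas. In particular, the problem needs exactly $n$ cases.
\end{theorem}

\begin{proof}
For a solvable instance, put $d_{ij}=-(\bm{C}^{\ast})_{ij}$. Then $d_{ii}=0$ and $d_{ik}\leq d_{ij}+d_{jk}$, and the constraint says that $x_j-x_i\leq d_{ij}$ for all $i$ and $j$. For each $i$, the vector $x_j=d_{ij}$ is feasible and has span at least $\max_j d_{ij}$. Hence $\Delta=\max_{i,j}d_{ij}$, and one of these $n$ vectors is optimal. The vector $x_j=-d_{j1}$ is also feasible, with span at least $\max_i d_{i1}$. Since $d_{ij}\leq d_{i1}+d_{1j}$, this vector and the vector $x_j=d_{1j}$ together guarantee the ratio $1/2$.

For the lower bounds, replace each rule $\bm{x}$ by $\bm{C}^{\ast}\bm{x}$. On solvable instances, this makes all outputs feasible and leaves the feasible outputs unchanged.

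Let $Q$ be the set of $t\in\mathbb{R}^{n}$ with $\sum_i t_i=0$ and span at most $1$. It is a symmetric compact convex set of dimension $n-1$, whose relative boundary $S$ consists of the points of span $1$. For $t\in S$ and $\tau\in[-1,1]$, put
$$
\alpha=\min(1,1+\tau),
\qquad
\beta=\min(1,1-\tau),
\qquad
c_{ij}=-\alpha(t_j-t_i)^{+}-\beta(t_i-t_j)^{+}.
$$
The points $(t,\tau)$ and $(-t,-\tau)$ define the same matrix $\bm{C}$. The constraint becomes
\begin{equation}
-\beta(t_j-t_i)\leq x_j-x_i\leq\alpha(t_j-t_i)
\quad\text{whenever } t_i\leq t_j.
\label{E-slope}
\end{equation}
At least one of the vectors $t$ and $-t$ is feasible, and therefore $\Delta=1$.

For a feasible $\bm{x}$, consider the continuous functions
$$
u=\max_{i,j}\min(x_j-x_i,\ t_j-t_i),
\qquad
v=\max_{i,j}\min(x_j-x_i,\ t_i-t_j).
$$
List the components of $\bm{x}$ in the order of increasing $t_i$, noting that $t_i=t_j$ implies $x_i=x_j$. By \eqref{E-slope}, $u$ is the largest rise from one term of this sequence to a later or the same term, and $v$ is the largest fall. So the span of $\bm{x}$ is $\max(u,v)$. Moreover, $u$ is at most the sum of the upward steps, and $v$ is at most the sum of the downward steps. The total length of all steps is at most $1$, whence $u+v\leq1$. Consequently, the number
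$$
(u-1/2)^{+}-(v-1/2)^{+}
$$
vanishes if and only if the span of $\bm{x}$ is at most $1/2$.

Evaluating this number at the outputs of $R\leq n-1$ rules gives a continuous map $\Phi\colon S\times[-1,1]\to\mathbb{R}^{R}$. The map is odd, because the passage to $(-t,-\tau)$ keeps the outputs and exchanges $u$ and $v$. At $\tau=1$ we have $\beta=0$ and $v=0$, so all components of $\Phi$ are nonnegative. At $\tau=-1$ they are nonpositive.

Extend $\Phi$ to the whole relative boundary of the cylinder $Q\times[-1,1]$ by
$$
\Phi_l(\lambda t,\pm1)=\lambda\Phi_l(t,\pm1)\pm(1-\lambda),
\qquad t\in S,\quad 0\leq\lambda\leq1.
$$
The extension is continuous and odd, and has no zeros with $\lambda<1$. By Lemma~\ref{L-BU}, it has a zero in $S\times[-1,1]$. At this instance, every rule returns a vector of span at most $1/2$.

Finally, let $R=1$, and fix $t\in S$ with $t_1>t_2=\cdots=t_n$. The output satisfies $x_2=\cdots=x_n$. The difference $x_1-x_2$ is nonpositive at $\tau=-1$ and nonnegative at $\tau=1$. So, for some $\tau$, the output has span $0$.
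\end{proof}

\subsection{A Problem with Boundary Constraints}

The minimization of the function in \eqref{P-B} takes one formula \cite{Survey}. For its maximization, we measure errors against the largest gap $\omega=\max_i(h_i-g_i)$ between the boundaries.

\begin{theorem}
\label{T-B}
Let $n\geq2$. For $R\geq2$, let $k$ be the least positive integer with $M(R,k)\geq n$. Then, the least $\varepsilon$ such that $R$ rules can guarantee the error $\varepsilon\omega$ in \eqref{P-B} is equal to $1-1/k$. For $R=1$, it is equal to $1$. These values are attained by formulas. In particular, the exact number of cases is the least $R$ with $\binom{R}{\lfloor R/2\rfloor}\geq n$.
\end{theorem}

\begin{proof}
Let $R\geq2$. Choose $n$ distinct vectors $(\nu_{i1},\ldots,\nu_{iR})\in\{0,\ldots,k\}^{R}$, $i=1,\ldots,n$, with a common sum of components. Define formula $l$ by
$$
x_i=g_i+(h_i-g_i)\nu_{il}/k,
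\qquad i=1,\ldots,n.
$$
For any $i\neq j$, there is $l$ with $\nu_{jl}\geq\nu_{il}+1$. The output of formula $l$ then satisfies
$$
(x_i-g_i)+(h_j-x_j)\leq(\nu_{il}/k+1-\nu_{jl}/k)\,\omega\leq(1-1/k)\,\omega.
$$
Each of the terms $a_{ij}+x_j-x_i$, $p_i-x_i$ and $x_j-q_j$ falls short of its own maximum by at most the left-hand side. The other terms of the objective function are constant, so the error $(1-1/k)\omega$ is guaranteed. In the same way, the single formula $x_i=(g_i+h_i)/2$ guarantees the error $\omega$.

For the lower bound, let $R\geq1$ and $k\geq2$ be any integers with $M(R,k-1)<n$. Suppose that $R$ rules guarantee the error $\varepsilon\omega$ with $\varepsilon<1-1/k$.

Set $g_i=0$, $h_i=q_i=1$ and $a_{ii}=p_i=r=-1$. Let $w=(w_{ij})$ range over the simplex with one coordinate for each ordered pair $i\neq j$, and put
$$
a_{ij}=\frac{w_{ij}}{\max_{s\neq t}w_{st}}-1\in[-1,0].
$$
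In all these instances, both $\omega$ and the maximum are equal to $1$. After truncating the outputs, we may assume that the components $x_i^{(l)}$ of every rule $l$ lie in $[0,1]$.

Let $U_{ij}$ be the open set of those $w$ for which $a_{ij}+x_j^{(l)}-x_i^{(l)}>1/k$ for some $l$. On this set $a_{ij}>-1$, and so $w_{ij}>0$. All other terms of the objective function are nonpositive, and hence the sets $U_{ij}$ cover the simplex. By Lemma~\ref{L-KKM}, they have a common point.

At that point, every ordered pair $i\neq j$ has a rule $l$ with $x_j^{(l)}-x_i^{(l)}>1/k$. Put $\nu_{il}=\min(\lfloor kx_i^{(l)}\rfloor,k-1)$. The last inequality implies $\nu_{jl}>\nu_{il}$. We have thus found $n$ pairwise incomparable vectors in $\{0,\ldots,k-1\}^{R}$, which contradicts Lemma~\ref{L-anti}.

Therefore, $\varepsilon\geq1-1/k$. For $R\geq2$, this applies to the integer $k$ in the statement, the case $k=1$ being trivial. For $R=1$, it applies to every $k\geq2$ and gives $\varepsilon\geq1$.
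\end{proof}

\end{document}
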